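# HIERARCHICAL MONOTONE VARIATIONAL INEQUALITIES OF ARBITRARY DEPTH WITHOUT ERROR BOUNDS: A DICHOTOMY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $m$ monotone variational inequalities in a separable infinite-dimensional Hilbert space, each posed over the solution set of the preceding one. No error bound is assumed. Call a monotone operator faithful if it is strictly monotone on the closed span of the differences of its values. We give two methods for Lipschitzian, weakly sequentially continuous, faithful operators. For every $m$, the minimum-norm solution is a twofold iterated norm limit of an implicit method. If a bound for its norm is known, it is also the weak limit of a single explicit iteration. We then prove a classification. Each nonconstant Lipschitzian monotone map $g$ on $\mathbb R^d$ generates a class of operators by affine substitution, weighted summation and addition of constants. On this class, methods depending continuously on the data need exactly $\min\{m,2\}$ successive norm limits if $g$ is faithful, and exactly $m$ otherwise. Applications to hierarchical minimization and to a question of Ceng, Ansari and Ho are included.

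*Mathematics Subject Classification*: 47H05, 47H09, 65J20, 90C25.

*Key words and phrases*: Hierarchical variational inequality, Faithful operator, Nonexpansive mapping, Iterated limit, Error bound.

## 1. INTRODUCTION

Let $H$ be a separable infinite-dimensional real Hilbert space. For a closed convex set $C\subset H$ and an operator $\Gamma:H\to H$, write
$$VI(\Gamma,C)=\{x\in C:\langle \Gamma x,y-x\rangle\ge0,\ \forall y\in C\}.$$
Given Lipschitzian monotone operators $\Gamma_1,\dots,\Gamma_m$ on $H$, put
$$S_0=H,\qquad S_j=VI(\Gamma_j,S_{j-1}),\quad j=1,\dots,m.\tag{1.1}$$
We always assume $S_m\neq\emptyset$, and we denote by $z_j$ the minimum-norm point of the closed convex set $S_j$. The hierarchical problem of depth $m$ is to find $z_m$. When $\Gamma_j=\nabla\varphi_j$, this amounts to minimizing $\varphi_1,\dots,\varphi_m$ in order of priority.

Yamada [18] treated the case in which $\Gamma_1=I-T$, with $T$ nonexpansive, and $\Gamma_2$ is strongly monotone. Moudafi and Maingé [11] and Lu, Xu and Yin [10] allowed $\Gamma_2=I-V$ with $V$ nonexpansive. In 2011, Ceng, Ansari and Ho [6] took $\Gamma_2=\mu F-\gamma V$, with $F$ strongly monotone, and studied the net
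$$z_{s,t}=s\gamma[tf(z_{s,t})+(1-t)Vz_{s,t}]+(I-s\mu F)Tz_{s,t},\tag{1.2}$$
where $f$ is a contraction. They obtained a solution as $\lim_{t\to0}\lim_{s\to0}z_{s,t}$ and asked whether the joint limit exists [6, Remark 3.4]. To obtain a single convergent sequence, they assumed bounded iterates and an error bound
$$\|x-Tx\|\ge \bar k\,[d(x,\mathrm{Fix}(T))]^\theta,\tag{1.3}$$
with parameters chosen according to $\theta$.

Hypotheses of this kind remain in use. Following Cabot's finite-dimensional study [5], Attouch and Czarnecki [1] introduced an integrability condition which ties the parameters to the growth of the first level. The recent two-level convergence theorems of Boţ, Chenchene, Csetnek and Hulett [2, 3] in Hilbert spaces use this condition, an operator version of it, or Hölderian growth. Shafiei, Kungurtsev and Marecek [14] consider more levels. All these methods combine the levels by means of weights. Without growth conditions, the usual argument for such a combination spends one limit on each level (Proposition 3.1).

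The purpose of this paper is to determine when this cost can be avoided. The decisive property is *faithfulness*, defined in Section 2. It holds for complements of affine nonexpansive mappings and for gradients of strictly convex losses of linear measurements. It implies no estimate such as (1.3), since it holds for all compact positive self-adjoint operators. Our results are the following.

* Suppose the $\Gamma_j$ are faithful and weakly sequentially continuous. Then two successive norm limits give $z_m$, **whatever the depth** (Theorem 3.2).
* Under the same assumptions, if a number $R>\|z_m\|$ is known, **one explicit iteration** converges weakly to $z_m$ (Theorem 4.1). All levels use the same step sizes, subject only to $\lambda_n\to0$ and $\sum\lambda_n=\infty$.
* For the class generated by any nonconstant Lipschitzian monotone map $g$ on $\mathbb R^d$, **only two behaviors occur**. Methods which are continuous in the data need exactly $\min\{m,2\}$ norm limits if $g$ is faithful, and exactly $m$ if it is not (Theorem 5.1).

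We also show that, for continuous methods, weak continuity cannot be dropped from the first statement. In the second, the bound $R$ cannot be dropped and weak convergence cannot be replaced by strong convergence. As a by-product, the question of [6] has a negative answer even for two quadratic objectives. No convergence rates are claimed.

Several ingredients have earlier sources. Faithfulness is an operator version of Rockafellar's faithful convexity [13]. In finite dimensions, Wolkowicz [16] computed directions of constancy of faithfully convex functions, and successive null-space projections are standard in hierarchical least squares [7]. In infinite dimensions, these projections and the solution of each level are available only as limits with no rate. The difficulty is to keep those limits from accumulating. The link between regularization and Baire classes goes back to Vinokurov [15], and counting limits is the idea behind Hansen's solvability complexity index [8]. Neumann [12] studied the computability of one-level nonexpansive fixed point problems.

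## 2. PRELIMINARIES

Fix an orthonormal basis $\{e_i\}$ and a dense sequence $\{y_k\}$ of $H$. Let $\Pi_k$ be the projection onto $H_k=\mathrm{span}\{e_1,\dots,e_k\}$. We write $P_C$ for the metric projection, $\rightharpoonup$ for weak convergence, and $\mathbb N=\{1,2,\dots\}$. We use the following concepts.

(i) For a monotone operator $\Gamma$ on $H$ or on $\mathbb R^d$, let
$$N(\Gamma)=\{v:\langle\Gamma x-\Gamma y,v\rangle=0\text{ for all }x,y\}.$$
We call $\Gamma$ *faithful* if $\langle \Gamma x-\Gamma y,x-y\rangle=0$ implies $x-y\in N(\Gamma)$.

(ii) $\Gamma$ is *weakly continuous* if $x_n\rightharpoonup x$ implies $\Gamma x_n\rightharpoonup\Gamma x$.

(iii) Give a class $\mathcal P$ of problems (1.1) the topology of uniform convergence of the operators on bounded sets. A *method of height $p$* on $\mathcal P$ is a family of continuous maps $\Phi_{n_1,\dots,n_p}:\mathcal P\to H$ such that, for every problem in $\mathcal P$,
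$$z_m=\lim_{n_p\to\infty}\cdots\lim_{n_1\to\infty}\Phi_{n_1,\dots,n_p}(\Gamma_1,\dots,\Gamma_m),$$
with all limits existing in norm. If the limits are weak, we speak of a *weak method*. Height zero means that $z_m$ itself is continuous.

For the problem (1.1), set $M_0=H$ and $M_j=N(\Gamma_1)\cap\dots\cap N(\Gamma_j)$, and let $P_j=P_{M_j}$.

**Lemma 2.1.** *If $\Gamma$ is continuous and monotone, then $\Gamma(x+v)=\Gamma x$ for all $v\in N(\Gamma)$. If $\Gamma_1,\dots,\Gamma_m$ are faithful, then*
$$S_j=\{x\in S_{j-1}:P_{j-1}\Gamma_jx=0\}=z_j+M_j.$$
*In that case $z_m$ is the only solution of the system*
$$P_{j-1}\Gamma_jx=0\quad(1\le j\le m),\qquad P_mx=0.\tag{2.1}$$

*Proof.* For $v\in N(\Gamma)$ we have $\langle\Gamma y-\Gamma x,y-x-v\rangle\ge0$ for all $y$. Take $y=x+v+su$, divide by $s$ and let $s\downarrow0$. This gives $\langle\Gamma(x+v)-\Gamma x,u\rangle\ge0$ for all $u$, which proves the first assertion.

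Suppose $S_{j-1}=z_{j-1}+M_{j-1}$. The variational inequality on this affine set is the equation $P_{j-1}\Gamma_jx=0$. Two solutions $x,y$ satisfy $\langle\Gamma_jx-\Gamma_jy,x-y\rangle=0$, so $x-y\in M_j$. Conversely, $S_j+M_j\subset S_j$ by the first assertion. Induction completes the proof. ∎

In particular, a continuous monotone $\Gamma$ is faithful exactly when it is strictly monotone on $N(\Gamma)^\perp$.

The subspaces $M_j$ can all be approximated at once, without solving any level. Put $d_{ik}=\Gamma_iy_k-\Gamma_i0$ and
$$P_{j,n}=\Big(I+n\sum_{i\le j}\sum_{k\le n}\langle\,\cdot\,,d_{ik}\rangle d_{ik}\Big)^{-1},\qquad P_{0,n}=I.\tag{2.2}$$
These operators are self-adjoint, have norm at most one, and depend continuously on the data. Applying $P_{j,n}$ requires solving a linear system of size $jn$.

**Lemma 2.2.** *We have $P_{j,n}x\to P_jx$ for every $x$. Moreover, if $n_l\to\infty$ and $x_l\rightharpoonup x$, then $P_{j,n_l}x_l\rightharpoonup P_jx$.*

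*Proof.* The operator $P_{j,n}$ is the identity on $M_j$. The vectors $d_{ik}$ with $i\le j$ span a dense subspace of $M_j^\perp$. If $d=d_{ik}$ is one of them, $n\ge k$ and $u=P_{j,n}d$, then
$$\|u\|^2\le\langle d,u\rangle-n\langle d,u\rangle^2\le\frac1{4n}.$$
This proves the first assertion. The second follows by self-adjointness. ∎

**Lemma 2.3.** *Let $V$ be nonexpansive and analytic on lines, in the sense that $t\mapsto\langle V(x+tv),v\rangle$ is real analytic for all $x,v$. Then $\Gamma=I-V$ is faithful.*

*Proof.* Suppose $\langle\Gamma(x+v)-\Gamma x,v\rangle=0$. By monotonicity, $\langle\Gamma(x+tv)-\Gamma x,v\rangle$ vanishes for $0\le t\le1$, and hence for all $t$. Nonexpansivity gives $\|\Gamma y-\Gamma x\|^2\le2\langle\Gamma y-\Gamma x,y-x\rangle$, so $\Gamma(x+tv)=\Gamma x$. Therefore $\langle\Gamma y-\Gamma x,y-x-tv\rangle\ge0$ for all $y$ and $t$. This forces $v\in N(\Gamma)$. ∎

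**Lemma 2.4** ([17, Lemma 2.1]). *Let $s_n\ge0$ and $s_{n+1}\le(1-\gamma_n)s_n+\gamma_n\delta_n$, where $\gamma_n\in[0,1]$, $\sum\gamma_n=\infty$ and $\delta_n\to0$. Then $s_n\to0$.*

**Lemma 2.5** (cf. [4]). *Let $A,B$ be Lipschitzian, with $A$ monotone and $B$ strongly monotone. If $S=VI(A,C)\ne\emptyset$, then the point $x_s$ of $VI(A+sB,C)$ converges in norm, as $s\downarrow0$, to the point $x^*$ of $VI(B,S)$.*

*Proof.* Since $\langle Ax_s,x_s-x^*\rangle\ge0$, we have $\langle Bx_s,x_s-x^*\rangle\le0$. With $\beta$ the modulus of $B$, this gives
$$\beta\|x_s-x^*\|^2\le\langle Bx^*,x^*-x_s\rangle.$$
Thus $\{x_s\}$ is bounded. For $y\in C$ we have $\langle Ay,y-x_s\rangle\ge-s\langle Bx_s,y-x_s\rangle$. By Minty's lemma, all weak cluster points lie in $S$. Hence the right side of the display has upper limit at most zero. ∎

The last lemma serves the lower bounds. Let $\Omega_m=\{0,1\}^{\mathbb N^m}$, with the product topology. A *node* is a word $\sigma$ over $\mathbb N$ of length $|\sigma|\le m$. The empty word is $\varnothing$, and the children of $\sigma$ are the words $\sigma n$. For $\omega\in\Omega_m$ define
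$$a_\sigma=\omega_\sigma\quad(|\sigma|=m),\qquad a_\sigma=1-\max_na_{\sigma n}\quad(|\sigma|<m).\tag{2.3}$$

**Lemma 2.6.** *The function $\omega\mapsto a_\varnothing$ is not an $(m-1)$-fold iterated pointwise limit of continuous real functions.*

*Proof.* Otherwise $E=\{a_\varnothing=1\}$ would be a Borel set of class $\boldsymbol\Sigma^0_m$ [9, Theorem 24.3]. In the Cantor space, each $\boldsymbol\Pi^0_k$ set is the complement of a countable union of $\boldsymbol\Pi^0_{k-1}$ sets, where $\boldsymbol\Pi^0_0$ means clopen. Applying this $m$ times shows that every $\boldsymbol\Pi^0_m$ set is a continuous preimage of $E$. Every such set would then be $\boldsymbol\Sigma^0_m$, contrary to the strictness of the Borel hierarchy [9, Theorem 22.4]. ∎

## 3. IMPLICIT APPROXIMATION METHOD

We first record what the approach behind (1.2) gives at depth $m$.

**Proposition 3.1.** *There is a method of height $m$ on the class of all problems (1.1).*

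*Proof.* For $s_1,\dots,s_m>0$, put $B_m=I$ and $B_{j-1}=\Gamma_j+s_jB_j$. The operator $B_0$ is strongly monotone with modulus $s_1\cdots s_m$, so its zero depends continuously on the data. By Lemma 2.5, the point of $VI(B_{j-1},S_{j-1})$ tends to that of $VI(B_j,S_j)$ as $s_j\downarrow0$. Finally, $VI(B_m,S_m)=\{z_m\}$. ∎

For faithful operators we regularize the system (2.1) instead. Let $|x|_w=\sum_i2^{-i}|\langle x,e_i\rangle|$ and
$$\psi_n(x)=|P_{m,n}x|_w+\sum_{j=1}^m|P_{j-1,n}\Gamma_jx|_w.$$
For a finitely supported probability vector $\pi$, write $\bar\pi=\sum_k\pi_ky_k$. Given $t>0$, consider the convex quadratic function
$$J_{n,t}(\pi)=\|\bar\pi\|^2+\sum_k\pi_k\big(\|y_k\|^2+t^{-1}\psi_n(y_k)\big).\tag{3.1}$$
Minimize it over the probability vectors supported in $\{1,\dots,n\}$. By strict convexity of $\|\cdot\|^2$, all minimizers have the same barycenter, which we denote by $u_{n,t}$. This uniqueness and the compactness of the simplex show that $u_{n,t}$ depends continuously on the data.

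**Theorem 3.2.** *Suppose $\Gamma_1,\dots,\Gamma_m$ are Lipschitzian, monotone, faithful and weakly continuous, and $S_m\ne\emptyset$. Then*
$$\lim_{t\to0}\lim_{n\to\infty}u_{n,t}=z_m,$$
*with both limits existing in norm. Moreover, let $f:H\to H$ be any contraction, and define $w_{n,t}$ by*
$$w_{n,t}=u_{n,t}+P_{m,n}f(w_{n,t}).$$
*Then $\lim_{t\to0}\lim_{n\to\infty}w_{n,t}$ exists in norm and is the fixed point of $P_{S_m}f$.*

*Proof.* Write $z=z_m$. Define $\psi$ and $J_t$ like $\psi_n$ and $J_{n,t}$, with $P_j$ in place of $P_{j,n}$. The function $\psi$ is weakly sequentially continuous, and its only zero is $z$ by Lemma 2.1. We have
$$|(P_{j,n}-P_j)y|_w\le\|y\|\sum_i2^{-i}\|(P_{j,n}-P_j)e_i\|.$$
Since the $\Gamma_j$ are Lipschitzian, Lemma 2.2 gives numbers $\delta_n\to0$ such that
$$|\psi_n(x)-\psi(x)|\le\delta_n(1+\|x\|),\quad\forall x\in H.\tag{3.2}$$

First, fix $t$. Let $\iota_t$ be the infimum of $J_t$ over all finitely supported probability vectors, and let $\pi^n$ be a minimizer in (3.1). By (3.2), $\limsup_nJ_{n,t}(\pi^n)\le\iota_t$. In particular, $\sum_k\pi^n_k\|y_k\|^2$ is bounded. A second use of (3.2) gives $J_t(\pi^n)\to\iota_t$. The parallelogram law, applied at $(\pi^n+\pi^l)/2$, yields
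$$\tfrac14\|u_{n,t}-u_{l,t}\|^2\le\tfrac12J_t(\pi^n)+\tfrac12J_t(\pi^l)-\iota_t.$$
Hence $u_{n,t}$ converges in norm to some $u_t$.

Next, put
$$c_t=\inf_{y\in H}\big(\|y+z\|^2+t^{-1}\psi(y)\big)\le4\|z\|^2.$$
Choose $y(t)$ attaining this infimum to within $t$. As $t\to0$, these points are bounded and $\psi(y(t))\to0$, so $y(t)\rightharpoonup z$. Weak lower semicontinuity of the norm gives $c_t\to4\|z\|^2$.

Expanding the squares, we find
$$J_t(\pi)=\|\bar\pi-z\|^2+\sum_k\pi_k\big(\|y_k+z\|^2+t^{-1}\psi(y_k)\big)-2\|z\|^2\ge\|\bar\pi-z\|^2+c_t-2\|z\|^2.$$
On the other hand, point masses at points $y_k$ near $z$ show that $\iota_t\le2\|z\|^2$. Taking $\pi=\pi^n$ and letting $n\to\infty$, we obtain
$$\|u_t-z\|^2\le4\|z\|^2-c_t\to0.$$

Finally, let $\rho<1$ be the coefficient of $f$. Define $w_t=u_t+P_mf(w_t)$ and $w=z+P_mf(w)$. The latter equation reads $w=P_{S_m}f(w)$. The remaining assertion follows from
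$$(1-\rho)\|w_{n,t}-w_t\|\le\|u_{n,t}-u_t\|+\|(P_{m,n}-P_m)f(w_t)\|$$
and $(1-\rho)\|w_t-w\|\le\|u_t-z\|$. ∎

## 4. EXPLICIT APPROXIMATION METHOD

In a single iteration, level $j$ must work with an approximation of $z_{j-1}$ that converges only weakly and at an unknown speed. A fixed finite-dimensional regularized problem tolerates such errors. We therefore run these problems in parallel and let their residuals determine their weights.

Fix $R>0$ and positive step sizes $\lambda_n$, and let $D_k=\{v\in H_k:\|v\|\le R\}$. At step $n$ we keep vectors $v_n^{j,k}\in D_k$ for $1\le j\le m$ and $1\le k\le n$, initialized by $v_k^{j,k}=0$. Put $x_n^0=0$ and compute, for $j=1,\dots,m$ and $k\le n$,
$$\begin{aligned}
r_n^{j,k}&=\Pi_kP_{j-1,n}\Gamma_j\big(x_n^{j-1}+P_{j-1,n}v_n^{j,k}\big),\\
p_n^{j,k}&=\frac{(k^{-1}+\|r_n^{j,k}\|)^{-n}}{\sum_{l\le n}(l^{-1}+\|r_n^{j,l}\|)^{-n}},\\
x_n^j&=x_n^{j-1}+(P_{j-1,n}-P_{j,n})\sum_{k\le n}p_n^{j,k}v_n^{j,k},\\
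v_{n+1}^{j,k}&=P_{D_k}\big[(1-\lambda_n/k)v_n^{j,k}-\lambda_nr_n^{j,k}\big].
\end{aligned}\tag{4.1}$$
Step $n$ uses $O(mn)$ operator evaluations and the linear systems from (2.2). No nonlinear equation is solved, and each $x_n^j$ depends continuously on the data.

**Theorem 4.1.** *Suppose $\Gamma_1,\dots,\Gamma_m$ are Lipschitzian, monotone, faithful and weakly continuous. Suppose also that*

(i) *$S_m$ contains a point of norm less than $R$;*

(ii) *$\lambda_n\to0$ and $\sum_n\lambda_n=\infty$.*

*Then $x_n^j\rightharpoonup z_j$ for every $j\le m$.*

*Proof.* The assertion is clear for $j=0$. Assume $x_n^{j-1}\rightharpoonup z_{j-1}$, and omit the index $j$ from $v$, $r$ and $p$. Define
$$G_nv=P_{j-1,n}\Gamma_j(x_n^{j-1}+P_{j-1,n}v),\qquad Gv=P_{j-1}\Gamma_j(z_{j-1}+P_{j-1}v).$$
These operators are monotone and have a common Lipschitz constant $L$. By Lemma 2.2 and weak continuity,
$$n_l\to\infty,\quad v_l\rightharpoonup v\quad\Longrightarrow\quad G_{n_l}v_l\rightharpoonup Gv.\tag{4.2}$$
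Let $v^*=z_j-z_{j-1}=P_{j-1}z_j$. Then $Gv^*=0$ and $\|v^*\|\le\|z_j\|\le\|z_m\|<R$. Put
$$\beta_n^k=k^{-1}+\|r_n^k\|,\qquad E_n=P_{j-1,n}-P_{j,n}.$$
The argument has four steps.

(1) For fixed $k$, $v_n^k$ converges to the point $v^k$ of $VI(G+k^{-1}I,D_k)$, and $\beta_n^k\to\beta^k:=k^{-1}+\|\Pi_kGv^k\|$.

(2) $\beta^k\to0$ as $k\to\infty$.

(3) Given $e\in H$ and $\delta>0$, there is $\varepsilon>0$ such that $|\langle E_nv_n^k-v^*,e\rangle|<\delta$ whenever $k\le n$ and $\beta_n^k<\varepsilon$.

(4) $x_n^j\rightharpoonup z_j$.

*Proof of (1).* On $H_k$, the operator $A_n=\Pi_kG_n+k^{-1}I$ is $k^{-1}$-strongly monotone and $(L+1)$-Lipschitzian. Once $\lambda_n(L+1)^2\le1/k$, the map $I-\lambda_nA_n$ has Lipschitz constant at most $1-\lambda_n/(2k)$. Since
$$v^k=P_{D_k}[(1-\lambda_n/k)v^k-\lambda_n\Pi_kGv^k],$$
we get, for large $n$,
$$\|v_{n+1}^k-v^k\|\le\Big(1-\frac{\lambda_n}{2k}\Big)\|v_n^k-v^k\|+\lambda_n\|\Pi_k(G_nv^k-Gv^k)\|.$$
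The last norm tends to zero by (4.2), because $\Pi_k$ has finite rank. Lemma 2.4 gives $v_n^k\to v^k$, and (4.2) then gives $\beta_n^k\to\beta^k$.

*Proof of (2).* The variational inequality on the ball $D_k$ says that $\Pi_kGv^k=-c_kv^k$, where $c_k\ge1/k$, with equality if $\|v^k\|<R$. If $\|v^k\|=R$, monotonicity at $v^k$ and $w=\Pi_kv^*$ gives
$$c_kR(R-\|v^*\|)\le c_k\langle v^k,v^k-w\rangle\le-\langle Gw,v^k-w\rangle\le2R\|G\Pi_kv^*\|.$$
Since $G\Pi_kv^*\to Gv^*=0$, we conclude that $c_k\to0$. Hence $\beta^k\to0$.

*Proof of (3).* If the claim fails, there are $k_l\le n_l$ with $\beta_{n_l}^{k_l}\to0$ such that $v_l=v_{n_l}^{k_l}$ satisfies $|\langle E_{n_l}v_l-v^*,e\rangle|\ge\delta$. Necessarily $k_l,n_l\to\infty$. We may assume $v_l\rightharpoonup v$. Since $\Pi_{k_l}G_{n_l}v_l\to0$, (4.2) shows that every coordinate of $Gv$ is zero.

By Lemma 2.1, $z_{j-1}+P_{j-1}v\in z_j+M_j$. Apply $I-P_j$, noting that $P_jz_{j-1}=P_jz_j=0$ and $P_jP_{j-1}=P_j$. This gives $(P_{j-1}-P_j)v=v^*$. Lemma 2.2 now yields $E_{n_l}v_l\rightharpoonup v^*$, a contradiction.

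*Proof of (4).* Take $e,\delta,\varepsilon$ as in (3). By (1) and (2), there is a fixed $k_0$ with $\beta_n^{k_0}<\varepsilon/2$ for all large $n$. For such $n$,
$$\sum_{k:\,\beta_n^k\ge\varepsilon}p_n^k\le\frac{n\varepsilon^{-n}}{(\varepsilon/2)^{-n}}=n2^{-n}.$$
Consequently,
$$|\langle x_n^j-x_n^{j-1}-v^*,e\rangle|\le\delta+3R\|e\|\,n2^{-n}.$$
As $e$ and $\delta$ are arbitrary, $x_n^j\rightharpoonup z_{j-1}+v^*=z_j$. ∎

For affine operators there is a simpler iteration, with a constant step size and a fixed cost per step. It uses the adjoints of the linear parts.

**Theorem 4.2.** *Let $\Gamma_jx=A_jx-b_j$ be continuous affine, monotone and faithful, and let $\|z_m\|\le R$. Put $\Gamma_{m+1}=I$, $K_0=0$, $K_j=A_1+\dots+A_j$, and*
$$\Theta(x,u_1,\dots,u_{m+1})=\frac12\sum_{j=1}^{m+1}\|\Gamma_jx-K_{j-1}u_j\|^2.$$
*Let $D=\{\|x\|\le R\}\times H^{m+1}$, $w_0\in D$ and $w_{n+1}=P_D(w_n-\lambda\nabla\Theta(w_n))$, where $0<\lambda\le1/\mathrm{Lip}(\nabla\Theta)$. Then the first component $x_n$ of $w_n$ converges weakly to $z_m$.*

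*Proof.* If $K_j^*v=0$, then $\langle A_iv,v\rangle=0$ for all $i\le j$, so $v\in M_j$. The converse is clear. Thus the range of $K_j$ is dense in $M_j^\perp$, and (2.1) gives $\inf_D\Theta=0$.

Convexity, the descent lemma and the projection inequality give the standard estimate
$$2\lambda(\Theta(w_{n+1})-\Theta(w))\le\|w_n-w\|^2-\|w_{n+1}-w\|^2,\quad\forall w\in D.$$
Taking $w=w_n$ shows that $\Theta(w_n)$ is nonincreasing. Summing with $w$ fixed shows that its limit is zero. Hence $P_{j-1}\Gamma_jx_n\to0$ for all $j\le m+1$. Every weak cluster point of the bounded sequence $\{x_n\}$ therefore solves (2.1). ∎

## 5. THE DICHOTOMY

Let $g:\mathbb R^d\to\mathbb R^d$ be Lipschitzian and monotone. Denote by $\mathcal C(g)$ the class of operators
$$\Gamma x=b+\sum_iw_iL_i^*[g(c_i+L_ix)-g(c_i)].\tag{5.1}$$
Here $b\in H$, $c_i\in\mathbb R^d$, $w_i\ge0$, and the bounded linear maps $L_i:H\to\mathbb R^d$ satisfy $\sum_iw_i\|L_ix\|^2\le K\|x\|^2$ for some $K$. Let $\mathcal P_m(g)$ be the class of solvable problems (1.1) with all levels in $\mathcal C(g)$.

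**Theorem 5.1.** *Let $g$ be Lipschitzian, monotone and nonconstant, and let $m\ge1$.*

(I) *If $g$ is faithful, the least height of a method on $\mathcal P_m(g)$ is $\min\{m,2\}$. On each subclass $\{\|z_m\|<R\}$ there is a weak method of height one.*

(II) *If $g$ is not faithful, the least height is $m$. No smaller height is possible even for weak methods on the subclass $\{\|z_m\|<2\}$.*

A *section* of $g$ is a map $h(u)=U^*[g(c+Uu)-g(c)]$, where $U:\mathbb R^k\to\mathbb R^d$ is linear. Let $q_i:H\to\mathbb R^k$ be continuous affine maps with linear parts $Q_i$. Directly from (5.1),
$$\sum_iw_iQ_i^*h(q_i(\cdot))\in\mathcal C(g)\quad\text{if}\quad\sum_iw_i(\|Q_i\|+\|q_i(0)\|)^2<\infty.\tag{5.2}$$
In the families below, each term depends continuously on a parameter $\omega$, and the series are dominated independently of $\omega$. The problems therefore depend continuously on $\omega$.

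We first show that faithfulness can fail in only two ways.

**Lemma 5.2.** *If $g$ is not faithful, it has a section of one of the following kinds:*

(a) *a nondecreasing $h:\mathbb R\to\mathbb R$ with $[0,1]\subset h^{-1}(0)\subset[0,\infty)$;*

(b) *a map $h=(h_1,h_2)$ on $\mathbb R^2$ with $h_1(t,r)=-cr$ and $h_2(t,0)=ct$, where $c\ne0$.*

*Proof.* Choose $x$ and $v\notin N(g)$ with $\langle g(x+v)-g(x),v\rangle=0$. The nondecreasing function $t\mapsto\langle g(x+tv)-g(x),v\rangle$ vanishes on $[0,1]$. If it is not identically zero, its zero set is a closed interval with a finite endpoint. Moving the base point to that endpoint, and replacing $v$ by $-v$ if necessary, gives (a).

Suppose it is identically zero. Choose $u$ with $\langle g(x+u)-g(x),v\rangle\ne0$, and take the section at $x$ with $U(t,r)=tv+ru$. Then $h_1(t,0)=0$ and $h_1(0,1)\ne0$. Write $k(t)=h_2(t,0)$. Monotonicity at $(t,r)$ and $(t',0)$ gives
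$$h_1(t,r)(t-t')+r[h_2(t,r)-k(t')]\ge0.\tag{5.3}$$
The quotient $h_1(t,r)/r$ is bounded, since $h$ is Lipschitzian. Divide (5.3) by $r$ and let $r\downarrow0$ along a sequence on which this quotient converges. We obtain an affine majorant of $k$ that touches it at $t$. As $t$ is arbitrary, $k$ is concave. Letting $r\uparrow0$ shows likewise that $k$ is convex. Thus $k(t)=ct$.

The left side of (5.3) is now a nonnegative affine function of $t'$, so its slope vanishes. This means $h_1(t,r)=-cr$. Finally, $c\ne0$ because $h_1(0,1)\ne0$. ∎

**Proposition 5.3.** *If $g$ is not faithful, there is a continuous family of problems in $\mathcal P_m(g)$, indexed by $\omega\in\Omega_m$, and a unit vector $e_\varnothing$ such that*
$$\|z_m\|<2,\qquad\langle z_m,e_\varnothing\rangle=1-a_\varnothing.$$

*Proof.* Index an orthonormal basis by the nodes, and write $x_\sigma=\langle x,e_\sigma\rangle$. The coordinates with $|\sigma|=l$ form *layer* $l$. We treat the two cases of Lemma 5.2 separately.

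*Case (a).* Choose $\varepsilon_\sigma>0$ with $\varepsilon_\varnothing=1$ and $\sum\varepsilon_\sigma^2\le2$. Put $\xi_\sigma(x)=x_\sigma/\varepsilon_\sigma$ for $|\sigma|<m$, and $\xi_\sigma=1-\omega_\sigma$ for $|\sigma|=m$. For $|\sigma|<m$, let
$$q_{\sigma n}=\xi_\sigma+\xi_{\sigma n}-1.$$
Choose positive weights with $\sum w_{\sigma n}(1+\|\nabla q_{\sigma n}\|)^2<\infty$, and define
$$\Gamma_1x=\sum_{\sigma,n}w_{\sigma n}h(q_{\sigma n}(x))\nabla q_{\sigma n},\qquad\Gamma_jx=\sum_{|\sigma|=m+1-j}\varepsilon_\sigma e_\sigma\quad(2\le j\le m).$$
Let $\bar x=\sum_{|\sigma|<m}\varepsilon_\sigma(1-a_\sigma)e_\sigma$. By (2.3), $q_{\sigma n}(\bar x)=1-a_\sigma-a_{\sigma n}\in\{0,1\}$, so $h(q_{\sigma n}(\bar x))=0$. Each term of $\langle\Gamma_1x,x-\bar x\rangle$ is therefore nonnegative, and it vanishes only if $h(q_{\sigma n}(x))=0$. Hence
$$S_1=\{x:h(q_{\sigma n}(x))=0\text{ for all }\sigma,n\}\ni\bar x.$$
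In particular, $q_{\sigma n}\ge0$ on $S_1$. Thus, if $x\in S_1$ and $\xi_{\sigma n}(x)=1-a_{\sigma n}$ for all $n$, then
$$x_\sigma\ge\varepsilon_\sigma\max_na_{\sigma n}=\bar x_\sigma.\tag{5.4}$$
Level $j\ge2$ minimizes a combination of the coordinates in layer $m+1-j$ with positive coefficients. By (5.4) and induction, $S_j$ consists of the points of $S_{j-1}$ that agree with $\bar x$ on this layer. On $S_m$ we then have $x_\varnothing\ge\bar x_\varnothing\ge0$. It follows that $z_m=\bar x$.

*Case (b).* For $|\sigma|<m$, define $q_\sigma=(t_\sigma,r_\sigma)$ by
$$t_\varnothing(x)=x_\varnothing-1,\qquad t_\sigma(x)=x_\sigma\ \ (\sigma\ne\varnothing),\qquad r_\sigma(x)=\sum_n2^{-n}\chi_{\sigma n}x_{\sigma n}.$$
Here $\chi_{\sigma n}=\omega_{\sigma n}$ if $|\sigma|=m-1$, and $\chi_{\sigma n}=1$ otherwise. With summable positive weights, put
$$\Gamma_jx=\sum_{|\sigma|=m-j}w_\sigma Q_\sigma^*h(q_\sigma(x)).$$
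We claim that $S_j$ is the set of $x$ such that, for all $\sigma$ with $m-j\le|\sigma|<m$,
$$r_\sigma(x)=0,\qquad\text{and}\qquad t_\sigma(x)=0\ \text{ if }a_\sigma=0.\tag{5.5}$$

The claim is vacuous for $j=0$. Assume it for $j-1$. In the affine set $S_{j-1}$, layer $m-j$ is unrestricted. Layer $m-j+1$ is unrestricted if $j=1$. If $j>1$, its only restrictions are $x_{\sigma n}=0$ when $a_{\sigma n}=0$. The vector $\Gamma_jx$ is supported in these two layers, with coordinates
$$(\Gamma_jx)_\sigma=-cw_\sigma r_\sigma(x),\qquad(\Gamma_jx)_{\sigma n}=w_\sigma2^{-n}\chi_{\sigma n}h_2(t_\sigma(x),r_\sigma(x)).$$
So the variational inequality says that $r_\sigma(x)=0$, and that $ct_\sigma(x)=0$ whenever some $a_{\sigma n}$ equals $1$. By (2.3), this is (5.5).

Taking $j=m$, we obtain $z_m=(1-a_\varnothing)e_\varnothing$. ∎

The next result gives the lower bound in the faithful case. It also shows that both restrictions in Theorem 4.1, weak convergence and a known bound, are necessary.

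**Proposition 5.4.** *Let $g$ be faithful and nonconstant.*

(i) *No sequence of continuous maps on $\mathcal P_2(g)\cap\{\|z_2\|<2\}$ converges in norm to a point of $S_2$ for every problem in this class.*

(ii) *No sequence of continuous maps on $\mathcal P_2(g)$ converges weakly to a point of $S_2$ for every problem in this class.*

*Proof.* For $v\notin N(g)$, the section $h(r)=\langle g(rv)-g(0),v\rangle$ is strictly increasing. Write an orthonormal basis as $\{e_k,e_k'\}_{k\ge0}$, with coordinates $x_k,x_k'$.

For $\omega\in\{0,1\}^{\mathbb N}$, let $\nu\le\infty$ be its number of ones. Put $\theta_0=1$. For $k\ge1$, put $\theta_k=2^{-n}$ if the $k$th one occurs in position $n$, and $\theta_k=0$ if $k>\nu$. Each $\theta_k$ is continuous in $\omega$ and at most $2^{-k}$. Define
$$\Gamma_1x=\sum_k[\theta_kh(x_k)e_k+\theta_{k+1}h(x_k')e_k'].$$
Then $S_1=\{x:x_k=0\text{ for }k\le\nu,\ x_k'=0\text{ for }k<\nu\}$. If $\nu=\infty$, then $S_1=S_2=\{0\}$, whatever $\Gamma_2$ is.

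For (i), take
$$\Gamma_2x=\sum_k2^{-k}h\big(x_k+2^{-k}(x_k'-1)\big)(e_k+2^{-k}e_k').$$
If $\nu<\infty$, then
$$S_2=\{x\in S_1:x_\nu'=1,\ x_k+2^{-k}x_k'=2^{-k}\text{ for }k>\nu\}.$$
This set contains $e_\nu'+\sum_{k>\nu}2^{-k}e_k$, whose norm is less than $2$. All its points have norm at least $1$.

Suppose a sequence as in (i) exists. The norm of its limit is a pointwise limit of continuous functions of $\omega$. It vanishes on the dense set $\{\nu=\infty\}$ and is at least $1$ on the dense set $\{\nu<\infty\}$. It thus has no point of continuity, which contradicts Baire's theorem [9, Theorem 24.14].

For (ii), take $b=\sum_k2^{-k}e_k$ and $\Gamma_2x=h(\langle b,x\rangle-1)b$. If $\nu<\infty$, then $S_2=\{x\in S_1:\langle b,x\rangle=1\}\ne\emptyset$. The same argument applies with $\langle b,\cdot\rangle$ in place of the norm. ∎

*Proof of Theorem 5.1.* An operator (5.1) has the form $b+L^*\mathcal GL$. Here $L$ is a bounded linear map into a weighted space $\ell^2(\mathbb R^d)$, and $\mathcal G$ is Lipschitzian, monotone and acts coordinatewise. Bounded sequences in that space converge weakly exactly when they converge coordinatewise. Hence every member of $\mathcal C(g)$ is Lipschitzian, monotone and weakly continuous.

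(I) Suppose $g$ is faithful and $\langle\Gamma x-\Gamma y,x-y\rangle=0$. Then $L_i(x-y)\in N(g)$ whenever $w_i>0$, so $x-y\in N(\Gamma)$. Thus $\Gamma$ is faithful. The upper bounds follow from Proposition 3.1 and Theorems 3.2 and 4.1.

For $m\ge2$, the lower bound follows from Proposition 5.4(i), with the remaining levels equal to zero. For $m=1$, take $h$ as in that proposition and $\Gamma_1x=\theta h(\langle x,e_1\rangle-1)e_1$. Then $z_1=e_1$ for $\theta>0$ and $z_1=0$ for $\theta=0$, so height zero is impossible.

(II) The upper bound is Proposition 3.1. Apply a weak method of height less than $m$ to the family in Proposition 5.3, and take inner products with $e_\varnothing$. The result contradicts Lemma 2.6. ∎

Outside the classes $\mathcal C(g)$, faithfulness alone does not suffice.

**Proposition 5.5.** *Consider the problems (1.1) with faithful levels $\Gamma_j=I-V_j$, where the $V_j$ are nonexpansive but need not be weakly continuous. The least height of a method on this class is $m$.*

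*Proof.* Index an orthonormal basis by the nonempty nodes. Let $\Lambda_l$ be the projection onto layer $l$, with $\Lambda_{m+1}=0$. Take $\varepsilon_\sigma$ as in Proposition 5.3. Put $\alpha_\sigma=\omega_\sigma$ for $|\sigma|=m$. For $|\sigma|<m$, put
$$\alpha_\sigma(x)=\max\Big\{0,\,1-\varepsilon_\sigma^{-1}\Big(\sum_nx_{\sigma n}^2\Big)^{1/2}\Big\},\qquad\phi_{\sigma n}=\varepsilon_\sigma\alpha_{\sigma n}\prod_{k<n}(1-\alpha_{\sigma k}).$$
Each $\phi_\sigma$ is a Lipschitzian function of $\Lambda_{|\sigma|+1}x$ with values in $[0,1]$. Choose positive weights, independent of $\omega$, with $\sum w_\sigma(1+\mathrm{Lip}\,\phi_\sigma)^2\le1$. For $l=m+1-j$, define
$$\Gamma_jx=\Lambda_{l+1}x+\sum_{|\sigma|=l}w_\sigma(x_\sigma-\phi_\sigma(x))e_\sigma.$$
This family is continuous in $\omega$. Let $\Delta$ denote the difference of values at two points. From $2(p-q)p\ge(p-q)^2-q^2$ we get
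$$2\langle\Delta\Gamma_j,\Delta x\rangle\ge\|\Lambda_{l+1}\Delta x\|^2+\sum_{|\sigma|=l}w_\sigma(\Delta x_\sigma-\Delta\phi_\sigma)^2\ge\|\Delta\Gamma_j\|^2.$$
Hence $I-\Gamma_j$ is nonexpansive. If the left side is zero, then $\Delta x$ vanishes on layers $l$ and $l+1$. So $\Gamma_j$ is faithful.

Inductively, level $j$ fixes layer $l$ by the equations $x_\sigma=\phi_\sigma(x)$ and leaves the layers of smaller index free. Among the children of a node $\sigma$, these equations assign $\varepsilon_\sigma$ to the first child with $a_{\sigma n}=1$, if there is one, and zero to all others. The resulting layer is square summable, and $\alpha_\sigma=a_\sigma$ on $S_j$ for $|\sigma|=l-1$.

Thus $\alpha_\varnothing(z_m)=a_\varnothing$. Since $\alpha_\varnothing$ is norm continuous, Lemma 2.6 excludes heights below $m$. Proposition 3.1 gives height $m$. ∎

**Remark 5.6.** The lower bounds also cover deterministic algorithms with discontinuous decisions, under two provisos. Each approximation uses finitely many evaluations, each to a requested positive accuracy, and the algorithm must succeed for all admissible answers. Indeed, by uniform continuity in $\omega$, each request can be answered after setting to zero all coordinates of $\omega$ outside a finite set determined by the request. Every approximation is then a locally constant function of $\omega$. We make no claim about arbitrary discontinuous processing of exact data.

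## 6. APPLICATIONS

Let $\ell:\mathbb R\to\mathbb R$ be convex and not affine, with Lipschitzian derivative. Consider the hierarchical minimization of $m$ functions of the form
$$\varphi(x)=\langle b,x\rangle+\sum_iw_i\big[\ell(c_i+\langle u_i,x\rangle)-\ell(c_i)-\ell'(c_i)\langle u_i,x\rangle\big],\tag{6.1}$$
where $w_i\ge0$ and $\sum_iw_i\langle u_i,x\rangle^2\le K\|x\|^2$. Up to affine terms, these are weighted losses of linear measurements.

**Corollary 6.1.** *The least height of a method for the minimum-norm solutions of the solvable problems of this form is $\min\{m,2\}$ if $\ell$ is strictly convex, and $m$ otherwise.*

*In the strictly convex case, assume also (i) and (ii) of Theorem 4.1, and that $\sum_iw_i\|u_i\|^2<\infty$ at each level. Then the iteration (4.1) satisfies $\varphi_j(x_n^m)\to\min_{S_{j-1}}\varphi_j$ for every $j$.*

*Proof.* The gradients of the functions (6.1) form the class $\mathcal C(\ell')$. Since $N(\ell')=\{0\}$, faithfulness of $\ell'$ means strict convexity of $\ell$. So Theorem 5.1 gives the first assertion. Under the summability condition, each $\varphi_j$ is weakly sequentially continuous by dominated convergence, and Theorem 4.1 gives the second. ∎

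For example, two limits suffice at every depth for the quadratic loss, the logistic loss and $\sqrt{1+r^2}$. The Huber loss and the squared hinge loss need $m$ limits.

We now return to the operators of [6]. Let $\Gamma_j=\mu F_j-\gamma V_j$, where $V_j$ is nonexpansive and $F_j$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone. Let $0<\mu<2\eta/\kappa^2$ and $\tau=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}$. These operators are monotone for $0<\gamma\le\mu\eta$, whereas [6] assumes $\gamma\le\tau$.

**Corollary 6.2.** (I) *Suppose $0<\gamma\le\tau$, the $F_j$ and $V_j$ are weakly continuous, and the $V_j$ are analytic on lines. Then the $\Gamma_j$ satisfy the operator hypotheses of Theorems 3.2 and 4.1. So does any level $I-T$ with $T$ nonexpansive, weakly continuous and analytic on lines. In particular, affine data are covered at every depth.*

(II) *Suppose $\kappa>\eta$ and $\gamma=\mu\eta$. Then the least height is $m$, even for affine $F_j$ and $V_j=I$.*

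*Proof.* (I) We have $\tau\le\mu\eta$, and equality forces $\kappa=\eta$. If $\gamma<\mu\eta$, then $\Gamma_j$ is strongly monotone, and hence faithful. Otherwise $\kappa=\eta$, so $F_j=\eta I+F_j0$ and $\Gamma_j=\gamma(I-V_j)+\mu F_j0$. Lemma 2.3 applies to this operator and to $I-T$.

(II) Apply Proposition 5.3 to $g(t,r)=(-r,t)$. The resulting operators $\widetilde\Gamma_j$ are affine, with uniformly bounded skew-adjoint linear parts. For small $c>0$, the operator $F_j=\eta I+c\widetilde\Gamma_j$ is $\eta$-strongly monotone and $\kappa$-Lipschitzian. Moreover, $\mu F_j-\gamma I=\mu c\widetilde\Gamma_j$ has the same solution sets as $\widetilde\Gamma_j$. Now use Lemma 2.6 and Proposition 3.1. ∎

**Corollary 6.3.** *In (1.2), take $f=0$, $\mu=2$, $F=\frac12I$ and $\gamma=1$. For any null sequences $\{s_n\},\{t_n\}$ in $(0,1)$, there are affine nonexpansive mappings $T,V$ with the following properties: $I-T$ and $I-V$ are gradients of convex quadratic functions, $S_2\ne\emptyset$, and $z_{s_n,t_n}$ does not converge in norm to any point of $S_2$. In particular, the joint limit asked about in [6, Remark 3.4] need not exist.*

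*Proof.* Use the family of Proposition 5.4(i) with $h(r)=r$, and put $T=I-\Gamma_1$ and $V=I-\Gamma_2$. The linear parts of $\Gamma_1$ and $\Gamma_2$ are positive, self-adjoint and of norm at most $2$, so $T$ and $V$ are nonexpansive. The point $z_{s,t}$ is the fixed point of a contraction with coefficient $1-st$, so it is continuous in $\omega$. The proof of Proposition 5.4(i) gives the first assertion.

If the joint limit existed for this pair $T,V$, it would equal the iterated limit. By Lemma 2.5, applied twice, that limit is $z_2\in S_2$, a contradiction. ∎
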